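\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Jo}{J_{\mathrm{out}}}
\newcommand{\Jc}{J_{\mathrm{ctl}}}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\val}{val}

\title{Exact Output Steering with Arbitrary Channels\\
and the Rational Resonances of Residual Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Puig showed that a residual weighted shift can be steered through
conjugate-plane channels, with vanishing initial controls, exactly when the
selected planes expand and their phases satisfy a parity condition. We
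determine all negative rational cycle multipliers for which that condition
can fail: their absolute values are the odd powers of nine explicit numbers.
For these and all other negative rational multipliers it never fails in odd
dimension. We also characterize steering with bounded gaps for every
finite-dimensional operator and every choice of channels. The criterion is
equivalent to steering along some sequence when the channels span an
invariant subspace, and when the operator is diagonalizable and all data are
algebraic. In the latter case steering is decidable. Finally, with suitable
channels every real residual shift attains the maximal output dimension.
\end{abstract}

\section{Introduction}

A finite-dimensional linear operator has no dense orbit, but its orbits can
still be very sensitive to the initial state. \citet{Puig2026} turned this
sensitivity into a control problem: an output is to be moved exactly from a
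source to a target by one initial perturbation, whose size tends to zero as
the horizon grows. The main classification of that paper, Theorem~4.1,
concerns $R=I+W$, where $W$ is a real wrapped weighted shift with negative
cycle multiplier $\Omega$, and channels aligned with the invariant planes of
$R$. Steering is equivalent to expansion of those planes together with a
parity condition on all integer relations among their phases. It then occurs
at horizons with bounded gaps.

Two questions remain. For which shifts does the parity condition actually
hold? And what replaces the classification for other operators and channels?

For the first question, the only failure exhibited in \citep{Puig2026} has
dimension $2$ and $\Omega=-3$. We prove that for rational $\Omega<0$ the
condition fails in some dimension if and only if $-\Omega$ is a positive odd
power of one of
\begin{equation}\label{eq:nine}
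3,\qquad 2^{\pm3},\qquad 2^{\pm6},\qquad 2^{\pm10},\qquad
(3/4)^3,\qquad (3/2)^6 .
\end{equation}
Even for these multipliers it holds in every odd dimension. In all
nonexceptional cases, conjugate-plane steering is therefore equivalent to
expansion alone (Theorem~\ref{thm:rational}).

For the second question, we characterize steering with bounded gaps for all
operators and channels, Jordan blocks included (Theorem~\ref{thm:general}).
The criterion also characterizes steering along an arbitrary sequence in two
settings: invariant channels, which include those of \citep{Puig2026} for
$R$, and diagonalizable systems with algebraic entries. Examples show that
outside these settings steering may occur only at sparse horizons. When the
criterion holds and the eigenvalues are algebraic, the gaps are polynomial
in the inverse control budget.

Several ingredients come from earlier work. Studying a linear recurrence
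through its leading term on a compact group, and deciding the outcome with
the $S$-unit theorem and real quantifier elimination, is the method of
\citet{OWa}. Our equidistribution argument follows \citet{BG2007}. The case
of invariant channels uses the almost periodic asymptotics of Grassmannian
orbits, familiar from Riccati equations \citep{Shayman1986}. Multiplicative
independence of shifted algebraic numbers is known for large shifts
\citep{DS2018} and, with one exception, for two positive integers shifted by
a nonreal root of unity \citep{DD2019}. \citet{BBG2004} used primitive prime
divisors to exclude Machin-type identities, and our exceptional relations
are identities of that kind. Here, however, there are arbitrarily many
numbers $1-r\zeta$, with $\zeta$ a root of unity and $r$ a radical that may
be close to $1$. Prime divisors alone do not separate them, so we combine
valuations with Galois averaging and a count of zeros on the circle.

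\begin{definition}[Wrapped and residual shifts]
Let $d\ge2$. A real wrapped weighted shift acts on the canonical basis of
$\mathbb R^d$ by $We_j=w_je_{j-1\bmod d}$, with all $w_j\neq0$. Its cycle
multiplier is $\Omega=\prod_jw_j$, and its residual shift is $R=I+W$.
\end{definition}

The characteristic polynomial of $W$ is $z^d-\Omega$. Hence $R$ has the
simple eigenvalues $1+\nu$, where $\nu^d=\Omega$.

\section{Steering Cost and Leading Forms}

\paragraph{Channels and cost.}
Let $T$ act on $Z=\mathbb F^d$, where $\mathbb F\in\{\mathbb R,\mathbb C\}$,
and let $Y=\mathbb F^p$ with $p\ge1$. All norms are Euclidean.
\emph{Channels} are injective linear maps $\Jo,\Jc:Y\to Z$ and a linear map
$P:Z\to Y$ with $P\Jo=I$ and $P\Jc=0$. Put $A_n=PT^n\Jo$ and $G_n=PT^n\Jc$.
A control $h$ steers $u$ to $v$ at horizon $n$ if $A_nu+G_nh=v$. Define
\[
c_n=\bigl\|G_n^{-1}[\,I\ \ A_n\,]\bigr\|,
\qquad
\mathcal N_\eta=\{n\ge1:c_n<\eta\},
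\]
with $c_n=\infty$ when $G_n$ is singular. By
\citep[Theorem~2.2]{Puig2026}, the \emph{Steering Criterion} of that paper
holds along some sequence exactly when $\liminf c_n=0$. We take this as its
definition.

\paragraph{Reduction to minors.}
Let $g(n)=\det G_n$, and let $f(n)$ be the vector of all other $p\times p$
minors of $M_n=[\,I\ \ A_n\ \ G_n\,]$. One coordinate of $f(n)$ equals $1$.
Set $\kappa_n=\|f(n)\|/|g(n)|\in(0,\infty]$. When $G_n$ is invertible, write
$G_n^{-1}M_n=[\,K_n\ \ I\,]$. The Cauchy--Binet formula gives
$1+\kappa_n^2=\det(I+K_nK_n^*)$, so
\begin{equation}\label{eq:cost}
c_n^2\le\kappa_n^2\le(1+c_n^2)^p-1 .
\end{equation}

\paragraph{The phase group.}
Let $\lambda_1,\dots,\lambda_s$ be the nonzero eigenvalues of $T$, let
$\tau=(\lambda_j/|\lambda_j|)_j$, and let $H$ be the closure of the group
generated by $\tau$. By Kronecker's theorem \citep{Cassels1957}, $H$ is cut
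out of $(S^1)^s$ by the equations $z^q=1$, where $q$ ranges over
$\Lambda=\{q\in\Z^s:\tau^q=1\}$. If $H$ has $N$ components, they are the
cosets $\tau^iH_0$ of a torus $H_0$ in which the powers of $\tau^N$ are
dense. We use two standard properties of such rotations: $(\tau^n)$ is
equidistributed in $H$, and its visits to a nonempty open set are
\emph{syndetic}, that is, have bounded gaps.

The Jordan form gives, for $n\ge d$, a finite expansion
\[
g(n)=\sum_{\rho>0,\ k\ge0}\rho^nn^k\,g_{\rho,k}(\tau^n)
\]
with polynomials $g_{\rho,k}$, and a vector-valued expansion of the same
kind for $f$. For a component $C$ of $H$, let $\gr_Cg$ be the
lexicographically largest $(\rho,k)$ such that $g_{\rho,k}$ is not
identically zero on $C$, and call that polynomial $g_C$. Then
\begin{equation}\label{eq:lead}
g(n)=\rho^nn^k\bigl(g_C(\tau^n)+O(1/n)\bigr)\qquad(\tau^n\in C).
\end{equation}
If there is no such pair, put $\gr_Cg=-\infty$. Define $\gr_Cf$ and $f_C$
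in the same way. The constant coordinate of $f$ ensures $\gr_Cf\ge(1,0)$.

\begin{definition}[Admissible component]
A component $C$ is admissible if $\gr_Cf<\gr_Cg$, or if $\gr_Cf=\gr_Cg$ and
\[
\inf\bigl\{\|f_C(z)\|/|g_C(z)|:\ z\in C,\ g_C(z)\ne0\bigr\}=0 .
\]
\end{definition}

\section{Spectral--Toral Steering for Arbitrary Channels}

\begin{theorem}[Classification for arbitrary operators and channels]
\label{thm:general}
For every $T$ and every choice of channels, the following are equivalent.
\begin{enumerate}
\item[\rm(i)] $\mathcal N_\eta$ is syndetic for every $\eta>0$.
\item[\rm(ii)] $\mathcal N_\eta$ has positive upper density for every
$\eta>0$.
\item[\rm(iii)] Some component of $H$ is admissible.
\end{enumerate}
They imply the Steering Criterion, and are equivalent to it under either of
these hypotheses:
\begin{enumerate}
\item[\rm(a)] the subspace $\Jo Y\oplus\Jc Y$ is $T$-invariant;
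\item[\rm(b)] $T$ is diagonalizable over $\mathbb C$, and $T,P,\Jo,\Jc$ have
algebraic entries.
\end{enumerate}
Under {\rm(b)}, an algorithm decides whether the Steering Criterion holds.
\end{theorem}

We need the growth theorem of Evertse and van der Poorten--Schlickewei in
the following form. Let $S(j)=\sum_ia_i\beta_i^j$ be a nonempty sum with
nonzero algebraic $a_i,\beta_i$, where $|\beta_i|=1$ and no
$\beta_i/\beta_{i'}$ with $i\neq i'$ is a root of unity. Then, for every
$\varepsilon>0$,
\begin{equation}\label{eq:growth}
|S(j)|\ge e^{-\varepsilon j}\qquad\text{for all large }j .
\end{equation}
This is \citep[Theorem~6]{FH2020}, applied after multiplying the $\beta_i$
by a common denominator greater than one.

\begin{proof}
By \eqref{eq:cost} we may work with $\kappa_n$ in place of $c_n$. Clearly
(i) implies both (ii) and the Steering Criterion.

\emph{(iii) implies (i).}
Let $C$ be admissible and $\delta>0$. Choose a nonempty open $U\subseteq C$
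on which $|g_C|$ is bounded away from zero. If $\gr_Cf=\gr_Cg$, arrange also
that $\|f_C\|<\delta|g_C|$ on $U$. By \eqref{eq:lead}, $\kappa_n<2\delta$
for all large $n$ with $\tau^n\in U$. These $n$ form a syndetic set.

\emph{(ii) implies (iii).}
Suppose no component is admissible. Choose $\delta>0$ such that
$\|f_C\|\ge2\delta|g_C|$ on every component with $\gr_Cf=\gr_Cg$. For $t>0$,
let $B_t$ be the union of the sets
$\{z\in C:\min(|g_C(z)|,\|f_C(z)\|)\le t\}$ over the components with
$\gr_Cg\neq-\infty$. For all large $n$ with $\tau^n\notin B_t$, either
$g(n)=0$ or \eqref{eq:lead} applies, and in both cases $\kappa_n\ge\delta$.
So the upper density of $\{n:\kappa_n<\delta\}$ is at most the Haar measure
of the closed set $B_t$. This measure tends to zero with $t$, because a
nonzero analytic function on a connected manifold vanishes only on a null
set. Thus (ii) fails.

\emph{Steering implies (i) under (a).}
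Write $T[\,\Jo\ \Jc\,]=[\,\Jo\ \Jc\,]B$. Then $M_n=M_0(I\oplus B)^n$, so the
vector $w(n)=(f(n),g(n))$ is an orbit of the $p$-th exterior power of
$I\oplus B$. This orbit never vanishes. Its Jordan expansion therefore reads
\begin{equation}\label{eq:plucker}
w(n)=\rho^nn^k\Bigl(\sum_{i=1}^{t}\beta_i^ny_i+O(1/n)\Bigr),
\end{equation}
where $\rho>0$, the $\beta_i$ are distinct of modulus one, and $y_i$ is an
eigenvector for $\rho\beta_i$. In particular the $y_i$ are linearly
independent. Let $H'$ be the closed group generated by $\beta=(\beta_i)_i$,
and put $e_*=(0,\dots,0,1)$. The angle $\Theta(z)$ between $\sum z_iy_i$ and
the line $\mathbb Ce_*$ is continuous on $H'$, and
$\arctan\kappa_n=\Theta(\beta^n)+o(1)$. Steering forces $\Theta$ to have a
zero in the compact group $H'$. Visits of $\beta^n$ to neighborhoods of that
zero give (i).

\emph{Steering implies (iii) under (b).}
Suppose $\kappa_n\to0$ along a sequence. We may assume that all its terms
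have the form $n=i+Nj$ for one $i$. Put $C=\tau^iH_0$, and note that
$\gr_Cg\ne-\infty$. Since $T$ is diagonalizable, $\gr_Cf=(\rho_f,0)$ and
$\gr_Cg=(\rho_g,0)$, and the errors in \eqref{eq:lead} are exponentially
small.

The function $z\mapsto g_C(\tau^iz)$ is a nonzero combination of distinct
characters of $H_0$, with algebraic coefficients. The values of these
characters at $\tau^N$ are algebraic. No quotient of two of them is a root
of unity, since $H_0$ is connected and the powers of $\tau^N$ are dense in
it. Hence \eqref{eq:growth} applies to $g_C(\tau^{i+Nj})$, and likewise to a
nonzero coordinate of $f_C$. The errors are therefore negligible:
\[
\kappa_n=(1+o(1))\Bigl(\frac{\rho_f}{\rho_g}\Bigr)^{n}
\frac{\|f_C(\tau^n)\|}{|g_C(\tau^n)|}\qquad(n\equiv i\bmod N),
\]
and the last quotient is $e^{o(n)}$. So $\rho_f\le\rho_g$, and in case of
equality that quotient has infimum zero. Thus $C$ is admissible.

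\emph{Decidability under (b).}
A basis of $\Lambda$ is computable; see \citep[Corollary~3.2]{OWa}. The
integer $N$ is the order of the torsion subgroup of $\Z^s/\Lambda$, and the
saturation of $\Lambda$ gives equations for $H_0$. The expansions of $f$ and
$g$ are computed by linear algebra. Vanishing of a polynomial on $C$ and
admissibility of $C$ are first-order sentences over the reals with algebraic
parameters, so Tarski's algorithm decides them.
\end{proof}

\paragraph{The resonance form for invariant channels.}
Under (a), steering holds exactly when $\Theta$ has a zero. Apply
Kronecker's theorem to the group generated by $H'$ and the scalars of
modulus one. It follows that steering holds if and only if
$e_*=\sum_ia_iy_i$ for coefficients of equal modulus satisfying
\[
q\in\Z^t,\quad \sum_iq_i=0,\quad \prod_i\beta_i^{q_i}=1
\qquad\Longrightarrow\qquad \prod_ia_i^{q_i}=1 .
\]
For one expanding plane of \citep{Puig2026} we have
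$w(n)=(1,\rho^n\cos n\phi,\rho^n\sin n\phi)$ and $a_1/a_2=-1$, which gives
the parity condition.

\paragraph{Steering can be sparse.}
Suppose the minimal polynomial of a real operator $T$ has degree $d$, and
let $P$ be a cyclic covector. Every real solution of the characteristic
recurrence then has the form $PT^nx$. So any two such solutions with
$A_0=1$, $G_0=0$ and $G\not\equiv0$ arise from channels with $p=1$. This
lets us show that neither part of (b) can be dropped.

First, following a device of \citet{OWb}, put $\gamma=(3+4i)/5$ and
\[
A_n=1+n2^n|1-\gamma^n|^2,\qquad G_n=2^n-1 .
\]
These sequences arise from rational channels for the companion matrix of
$(z-1)(z-2)^2(z^2-\frac{12}5z+4)^2$. By Dirichlet's theorem
$|1-\gamma^n|\le2\pi/n$ infinitely often, so $\liminf c_n=0$. But
$\gr f=(2,1)>(2,0)=\gr g$, so (i)--(iii) fail.

Second, take the residual shift with weights $(-64,1,1,1)$. Its eigenvalues
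are $3\pm2i$ and $-1\pm2i$. With $\lambda=3+2i$ and $t\in\mathbb R$, put
\[
A_n=\operatorname{Re}\lambda^n-t\operatorname{Im}\lambda^n,
\qquad G_n=\operatorname{Im}(-1+2i)^n .
\]
By \eqref{eq:growth}, $|G_n|\to\infty$. Every tail of the sequence
$\cot(n\arg\lambda)$ is dense in $\mathbb R$, so Baire's theorem gives a $t$
with $|A_n|<1$ infinitely often. Again $\liminf c_n=0$, although
$\gr f=(\sqrt{13},0)>(\sqrt5,0)=\gr g$.

\paragraph{Gaps under a shrinking budget.}
No bound on the gaps as $\eta\to0$ is given in \citep{Puig2026}. Algebraic
eigenvalues yield a polynomial one.

\begin{proposition}[Polynomial gaps]
Suppose that {\rm(i)--(iii)} hold and that the eigenvalues of $T$ are
algebraic. There is $a>0$ such that, for all small $\eta$, any
$\lceil\eta^{-a}\rceil$ consecutive positive integers meet
$\mathcal N_\eta$.
\end{proposition}

\begin{proof}
Identify $H_0$ with $(\mathbb R/\Z)^t$ by a basis of characters. Then
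$\tau^N$ becomes a vector $\vartheta$ whose exponentials
$e^{2\pi i\vartheta_j}$ are algebraic and multiplicatively independent.
Baker's theorem \citep{BW1993} gives $B$ with
$\operatorname{dist}(k\cdot\vartheta,\Z)\ge(2\|k\|_\infty)^{-B}$ for all
nonzero $k\in\Z^t$. By the Erd\H os--Tur\'an--Koksma inequality
\citep[Theorem~1.21]{DT1997}, the first $L$ multiples of $\vartheta$ have
discrepancy $O(1/K+K^{B+t}/L)$ for every $K\ge1$. Optimizing $K$ and
translating, we obtain $a_1$ such that, for small $\delta$, any
$\lceil\delta^{-a_1}\rceil$ consecutive powers of $\tau$ are $\delta$-dense
in each component of $H$. (This is trivial if $t=0$.)

Let $C$ be admissible. If $\gr_Cf<\gr_Cg$, then $\kappa_n=O(1/n)$ whenever
$\tau^n$ lies in a suitable fixed open set, and the claim follows. Otherwise
put
\[
m(\eta)=\max\bigl\{|g_C(z)|:\ z\in C,\
\|f_C(z)\|\le\tfrac\eta8|g_C(z)|\bigr\},
\]
attained at $z_\eta$. This function is positive and semialgebraic, so
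$m(\eta)\ge\eta^{a_2}$ for some $a_2>0$ and all small $\eta$. Put
$\delta=\eta^{a_2+2}$. If $n\ge1/\delta$ and $\tau^n\in C$ is within
$\delta$ of $z_\eta$, then \eqref{eq:lead} gives, for small $\eta$,
\[
c_n\le\kappa_n\le\frac{\eta\,m(\eta)/8+O(\delta)}{m(\eta)-O(\delta)}<\eta .
\]
Any $\lceil\delta^{-1}\rceil+\lceil\delta^{-a_1}\rceil$ consecutive positive
integers contain such an $n$.
\end{proof}

\paragraph{Channels of maximal dimension.}
Since $\Jo Y\cap\Jc Y=0$, one always has $p\le\lfloor d/2\rfloor$.
Conjugate-plane channels steer at this dimension only if all planes expand
and the parity condition holds. Other channels remove both requirements.

\begin{proposition}[Maximal output dimension for $R$]
Every real residual shift, with either sign of $\Omega$, has channels with
$p=\lfloor d/2\rfloor$ that satisfy {\rm(i)--(iii)}.
\end{proposition}

\begin{proof}
List the eigenvalues $1+\nu$ by decreasing modulus. Ties occur only between
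conjugates. At least $p$ of the roots $\nu$ have $\operatorname{Re}\nu\ge0$,
so the first $p$ eigenvalues have modulus greater than one. If the $p$-th
and $(p+1)$-st are a conjugate pair $\rho e^{\pm i\phi}$, let $E_0$ be their
real plane. Otherwise let $E_0=0$. Let $E_+$ and $E_-$ be the real invariant
subspaces of the remaining eigenvalues of index at most $p$ and greater than
$p$, and let $R_\pm$ be the restrictions of $R$.

As $\dim E_+\le\dim E_-$, there are $B:E_-\to E_+$ and $B':E_+\to E_-$ with
$BB'=I$. On $E_+\oplus E_-$, with output space $E_+$, take
\[
P(x,y)=x+By,\qquad \Jo u=(0,B'u),\qquad \Jc h=(h,-B'h).
\]
Then $A_n=BR_-^nB'$ and $G_n=R_+^n-A_n$. Both $R_+^{-n}$ and $R_+^{-n}A_n$
tend to zero, and hence so does the cost.

If $E_0\ne0$, choose scalar channels on it with
$A_n=-\rho^n\sin((n-1)\phi)/\sin\phi$ and $G_n=\rho^n\sin n\phi$. Their cost
is below a given $\eta$ whenever $n$ is large and $(n-1)\phi$ is close
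enough to $2\pi\Z$. Such $n$ form a syndetic set. The direct sum of the two
systems is as required.
\end{proof}

\section{Rational Resonances of \texorpdfstring{$R=I+W$}{R = I + W}}

Let $\Omega=-r^d$ with $r>0$, and let $M=\lfloor d/2\rfloor$. For
$0\le j<M$ write
\[
\theta_j=\frac{(2j+1)\pi}{d},\qquad
\lambda_j=1+re^{i\theta_j}=\rho_je^{i\phi_j},\qquad 0<\phi_j<\theta_j .
\]
For a nonempty $J\subseteq\{0,\dots,M-1\}$, the conjugate-plane channels of
\citep{Puig2026} have
\[
A_n=\operatorname{diag}_{j\in J}(\rho_j^n\cos n\phi_j),\qquad
G_n=\operatorname{diag}_{j\in J}(\rho_j^n\sin n\phi_j).
\]
Theorem~4.1 of that paper states that they steer if and only if $\rho_j>1$
for all $j\in J$ and
\begin{equation}\label{eq:parity}
q\in\Z^J,\quad\sum_jq_j\phi_j\in\pi\Z
\qquad\Longrightarrow\qquad\sum_jq_j\text{ is even}.
\end{equation}
Call $(d,\Omega)$ \emph{obstructed} if \eqref{eq:parity} fails for some $J$,
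or equivalently for the full index set. Let $\mathcal E$ be the set of
positive odd powers of the nine numbers in \eqref{eq:nine}.

\begin{theorem}[Exceptional rational multipliers]\label{thm:rational}
Let $\Omega<0$ be rational.
\begin{enumerate}
\item[\rm(i)] The pair $(d,\Omega)$ is obstructed for some $d$ if and only
if $-\Omega\in\mathcal E$.
\item[\rm(ii)] If $d$ is odd, then $(d,\Omega)$ is not obstructed. If also
$\Omega\ne-1$, then $\pi,\phi_0,\dots,\phi_{M-1}$ are linearly independent
over $\Q$.
\end{enumerate}
Consequently, if $d$ is odd or $-\Omega\notin\mathcal E$, the
conjugate-plane channels indexed by $J$ satisfy the Steering Criterion if
and only if $r+2\cos\theta_j>0$ for every $j\in J$.
\end{theorem}

\noindent\textbf{Outline of the proof.}
Put $\gamma_j=\lambda_j/\overline{\lambda_j}$. The premise of
\eqref{eq:parity} says that $\prod\gamma_j^{q_j}=1$. For even $d$, a field
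norm preserves the parity of $\sum q_j$ and reduces the problem to
$r^2\in\Q$. A congruence then leaves seven values of $r^2$, and primitive
divisors leave only $\mathcal E$. For odd $d$, primitive divisors show that
a minimal relation forces $r$ to have large degree. Galois averaging then
produces a function on the circle with more zeros than its degree allows.
The complete proof is in Appendices~\ref{app:prelim}--\ref{app:odd}.
\hfill$\blacksquare$

\paragraph{Density of admissible horizons.}
Suppose $d$ is odd, $\Omega\neq-1$ is negative and rational, and all planes
in $J$ expand. We have
$c_n^2=\max_{j\in J}\bigl((1+\rho_j^{-2n})\cot^2n\phi_j+\rho_j^{-2n}\bigr)$.
By Theorem~\ref{thm:rational}(ii) and Weyl's equidistribution theorem,
$\mathcal N_\eta$ has density exactly $(\frac2\pi\arctan\eta)^{|J|}$.

\section{Conclusion}

Steering with bounded gaps is governed by one criterion for all operators
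and channels. For residual shifts with negative rational multiplier, the
parity obstruction occurs in exactly nine families. We do not list the
obstructed even dimensions within those families, although
Theorem~\ref{thm:general} decides steering in each instance. Sparse steering
outside hypotheses (a) and (b) is also not classified here.

\newpage
\section*{Appendix}
\appendix

\section{Arithmetic Preliminaries}\label{app:prelim}

If $r=1$, then $\phi_j=\theta_j/2$, so $2d\phi_j/\pi$ is an odd integer and
\eqref{eq:parity} holds. We assume $r\ne1$ from now on. Let $\mu_k$ be the
group of $k$-th roots of unity, $K$ the field generated by all roots of
unity, $\varphi$ Euler's function, and $\Phi_n$ the $n$-th cyclotomic
polynomial or its homogenization. The following lemma is standard.

\begin{lemma}[Degree of a real radical]\label{lem:kummer}
Let $r>0$ have a rational power, and let $e\ge1$ be least with
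$r^{2e}\in\Q$. The minimal polynomial of $r$ over $K$ is $z^e-r^e$.
\end{lemma}

\begin{proof}
Square roots of rationals lie in $K$, so $r^e\in K$. If $r$ has degree $k$
over $K$, the constant term of its minimal polynomial is $r^k$ times a root
of unity, so $r^k\in K$. Then $\Q(r^k)$ is real and normal. The conjugates
of $r^k$ are thus real of modulus $r^k$, whence $r^{2k}\in\Q$ and $k\ge e$.
\end{proof}

Let $u>v\ge1$ be coprime integers and $n\ge2$. A prime $\ell\nmid uv$ is
\emph{primitive} if $u/v$ has order $n$ modulo $\ell$. Then
$\ell\equiv1\pmod n$. We use two classical facts \citep{Z1892,BV1904}.
\begin{enumerate}
\item[(Z1)] A primitive prime exists, unless $n=2$ and $u+v$ is a power of
$2$, or $(u,v,n)=(2,1,6)$.
\item[(Z2)] Let $n\ge3$, let $p_0$ be its largest prime factor, and let $L$
be the largest divisor of $u^n-v^n$ composed of primitive primes. Then
$\Phi_n(u,v)$ equals $L$ or $p_0L$. In the second case the order of $u/v$
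modulo $p_0$ is the part of $n$ prime to $p_0$.
\end{enumerate}

\section{Even Dimensions}\label{app:even}

Throughout this appendix $d$ is even and $a=-\Omega=r^d$ is rational.

\subsection{A congruence for the phases}

\begin{lemma}[Integrality constraint]\label{lem:integral}
If $(d,\Omega)$ is obstructed, then $4(r^2-1)$ and $4/(r^2-1)$ are algebraic
integers.
\end{lemma}

\begin{proof}
Otherwise some non-archimedean absolute value on $\overline\Q$ satisfies
$|r^2-1|>1/|4|$ or $|r^2-1|<|4|$. The set $V=\{z:|z-1|<|2|\}$ is a
multiplicative group that does not contain $-1$. It suffices to find $k$
with $\gamma_j^k\in-V$ for all $j$, since $\prod\gamma_j^{q_j}=1$ then
forces $\sum q_j$ to be even. Write $\zeta=e^{i\theta_j}$, so that
$\zeta^d=-1$ and $\gamma_j=\zeta(1+r\zeta)/(\zeta+r)$.

In the first case $|r|>1/|2|\ge1$, and
\[
\left|\frac{\gamma_j}{\zeta^2}-1\right|
=\frac{|1-\zeta^2|}{|\zeta+r|}\le\frac1{|r|}<|2| .
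\]
So $k=d/2$ works.

In the second case $|r-\epsilon|<|2|$ for some $\epsilon=\pm1$. The order of
$\zeta$ is divisible by $4$, so $\zeta$ and $-\zeta$ have the same order,
and $|\zeta-\epsilon|=|\zeta+\epsilon|$. This common value is at least
$|2|$ by the ultrametric inequality. Hence $|\zeta+r|=|\zeta+\epsilon|$, and
\[
\left|\frac{\gamma_j}{\epsilon\zeta}-1\right|
=\frac{|r-\epsilon|\,|\zeta-\epsilon|}{|\zeta+r|}=|r-\epsilon|<|2| .
\]
So $k=d$ works.
\end{proof}

\subsection{Obstructed multipliers are exceptional}

\begin{proposition}\label{prop:even}
If $d$ is even and $(d,-a)$ is obstructed, then $a\in\mathcal E$.
\end{proposition}

\begin{proof}
The eigenvalues of $R$ are the numbers $1-x$ with $x\in X=\{x:x^d=-a\}$, and
$X$ has no real point. An obstruction amounts to a function $q:X\to\Z$ with
\begin{equation}\label{eq:evenrel}
q(\bar x)=-q(x),\qquad\prod_{x\in X}(1-x)^{q(x)}=1,
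\end{equation}
whose sum over representatives of the conjugate pairs is odd. This parity
does not depend on the representatives.

\emph{Step 1: reduction to seven values.}
The integer $e$ of Lemma~\ref{lem:kummer} divides $d/2$, and the norm from
$K(r)$ to $K$ sends $1-x$ to $1-x^e$. So $q'(y)=\sum_{x^e=y}q(x)$ satisfies
\eqref{eq:evenrel} on $\{y:y^{d/e}=-a\}$, where $d/e$ is even. The preimage
of a set of representatives is a set of representatives, so the parity is
unchanged. We may therefore assume that $b=r^2$ is rational.
Lemma~\ref{lem:integral} then gives
\[
b\in\{\tfrac12,\ \tfrac34,\ \tfrac54,\ \tfrac32,\ 2,\ 3,\ 5\}.
\]

\emph{Step 2: a point of largest order.}
For $x\in X$ let $n(x)$ be the order of the root of unity $x^2/b$. Since
$(x^2/b)^{d/2}=-1$, the quotient $d/n(x)$ is an odd integer. Choose $x$ with
$q(x)\ne0$ and $n=n(x)$ maximal. Then $n$ is even and $a$ is an odd power of
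$b^{n/2}$. It suffices to prove $b^{n/2}\in\mathcal E$. We claim that
\begin{equation}\label{eq:noprime}
x\not\equiv1\ \text{ modulo every prime whose residue characteristic $\ell$
does not divide $n$.}
\end{equation}
Suppose $x\equiv1$ at such a prime. All points of $X$ are units there. Any
other point congruent to $1$ has the form $x\xi$ with $\xi\ne1$ of
$\ell$-power order, and then $n(x\xi)>n$ because $\ell$ is odd and prime to
$n$. Taking valuations in \eqref{eq:evenrel} gives $q(x)=0$, a
contradiction.

\emph{Step 3: the case $x\notin\Q(x^2)$.}
Here $x$ has degree $2\varphi(n)$, and the norm of $1-x$ to $\Q$ is
$\Phi_n(b)$. Write $\max(b,1/b)=u/v$ in lowest terms. By \eqref{eq:noprime}
there is no primitive prime. By (Z1) and our list of values, $(b,n)$ is
$(3,2)$ or $(2^{\pm1},6)$. So $b^{n/2}$ is $3$ or $2^{\pm3}$.

\emph{Step 4: the case $x\in\Q(x^2)=\Q(\mu_n)$.}
The root of unity $x/r$ has order $2n$ and does not lie in $\Q(\mu_n)$. So
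$\sqrt b\in\Q(\mu_{2n})\setminus\Q(\mu_n)$, that is, the conductor of
$\Q(\sqrt b)$ divides $2n$ but not $n$. This is impossible for $b=5$ and
$b=5/4$, where the conductor is $5$. For $b=3$ and $b=3/4$ it makes $n/2$ an
odd multiple of $3$, and for $b=3/2$ an odd multiple of $6$. In these cases
$b^{n/2}\in\mathcal E$. For $b=2^{\pm1}$ it gives $n=4k$ with $k$ odd, and
$b^{n/2}\in\mathcal E$ if $3\mid k$ or $5\mid k$. It remains to exclude
$b=2^{\pm1}$ with $\gcd(k,30)=1$.

If $k=1$, then $q$ is supported on the four points with $n(x)=4$. Their two
quotients $\gamma$ are $(3+4i)/5$ and $-1$ when $b=2$, and $(4+3i)/5$ and
$i$ when $b=1/2$. The first is not a root of unity, so its exponent is zero.
The exponent of the second is then even, contrary to the parity of $q$.

Let $k>1$. We argue directly, as in the study of Aurifeuillian factors by
\citet{Schinzel1962}. One of $x^{\pm1}$ equals $y/\omega$, where
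$y\in\{\pm1\pm i\}$ and $\omega$ has order $k$. The norm of $y-\omega$ from
$\Q(i,\omega)$ to $\Q(i)$ is $\Phi_k(y)$, which is congruent to $1$ modulo
$y$. By \eqref{eq:noprime}, each Gaussian prime $\varpi$ dividing
$\Phi_k(y)$ lies over a prime $\ell\mid k$. If $k'$ is the part of $k$ prime
to $\ell$, then $\Phi_k$ is a power of $\Phi_{k'}$ modulo $\ell$, so
$y^{k'}\equiv1\pmod\varpi$. Consequently
$(y^k-1)/(y^{k/\ell}-1)\equiv\ell\pmod{\varpi^2}$, and $\varpi$ divides
$\Phi_k(y)$ only once. Thus $|\Phi_k(y)|\le k$. If $k$ is a prime power,
then $\varpi$ would divide $y-1$, which has norm $1$ or $5$. So in that case
$|\Phi_k(y)|=1$.

On the other hand, with $F=\varphi(k)$, the M\"obius product for $\Phi_k$
gives
\[
|\Phi_k(y)|\ge2^{F/2}\prod_{j\mid k}(1-2^{-j/2})
\ge2^{F/2}(1-2^{-1/2})(1-2^{-5/2})>\frac{2^{F/2}}5 .
\]
This exceeds $1$, since $F\ge6$. If $k$ is not a prime power, then $F\ge60$,
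and it exceeds $F^2\ge k$. Both cases are contradictory.
\end{proof}

\subsection{Exceptional multipliers are obstructed}

\begin{proposition}\label{prop:examples}
For every $a\in\mathcal E$ there is $d$ such that $(d,-a)$ is obstructed.
\end{proposition}

\begin{proof}
For odd $k$, every root of $z^d=-a$ is a root of $z^{kd}=-a^k$. So it is
enough to treat the nine numbers. Each combination below has odd coefficient
sum, and we check that it lies in $\pi\Z$.
\[
\begin{array}{cccl}
\toprule
a&d&r^2&\text{combination}\\
\midrule
3&2&3&3\phi_0\\
(3/4)^3&6&3/4&3\phi_2\\
(3/2)^6&12&3/2&3\phi_3\\
2^{6}&12&2&2\phi_2+\phi_4\\
2^{-6}&12&1/2&3\phi_2+2\phi_4\\
2^{3}&6&2&\phi_0+\phi_1+\phi_2\\
2^{-3}&6&1/2&6\phi_0+3\phi_1\\
2^{10}&20&2&\Psi:=\phi_1+\phi_2+\phi_5-\phi_6+\phi_9\\
2^{-10}&20&1/2&\Psi+5(\phi_5-\phi_1)\\
\bottomrule
\end{array}
\]
The sine rule $r=\sin\phi_j/\sin(\theta_j-\phi_j)$ determines $\phi_j$. It
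also shows that replacing $r$ by $1/r$ replaces $\phi_j$ by
$\theta_j-\phi_j$. In the first three rows the phase is $\pi/3$. In the next
two, $(\phi_2,\phi_4)$ equals $(\pi/4,\pi/2)$ and $(\pi/6,\pi/4)$.

For $d=6$ and $r^2=2$ we have $\lambda_0\lambda_1\lambda_2=-3$ and
$\lambda_2\overline{\lambda_0}=i\sqrt3$. Hence $\phi_0+\phi_1+\phi_2=\pi$
and $2\phi_0+\phi_1=\pi/2$. For $r^2=1/2$ the latter becomes
$2\phi_0+\phi_1=\pi/3$.

For $d=20$ and $r^2=2$, let $\omega=e^{2\pi i/5}$. The identity
$\prod_{k=0}^4(1+(1+i)\omega^k)=1+(1+i)^5=-(2+i)^2$ reads
$\lambda_2\lambda_6\overline{\lambda_9\lambda_5\lambda_1}=-\lambda_2^2$, so
$\Psi\in\pi\Z$. Moreover
\[
\lambda_5\overline{\lambda_1}=1+2\omega+(1-i)\omega^2+(1+i)\omega^4,
\]
whose real and imaginary parts differ by
$1+2\cos\frac{2\pi}5+2\cos\frac{4\pi}5=0$. Thus
$\phi_5-\phi_1\equiv\pi/4$ modulo $\pi$. For $r^2=1/2$ these two facts become
$\Psi\equiv\pi/4$ and $\phi_5-\phi_1\equiv3\pi/20$, which gives the last
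row.
\end{proof}

\section{Odd Dimensions}\label{app:odd}

Let $U$ be the group of roots of unity of odd order. Let $r>0$, $r\ne1$,
have an odd power in $\Q$. A \emph{relation for $r$} is a finitely supported
$q:U\to\Q$ with
\begin{equation}\label{eq:oddrel}
\sum_\zeta q(\zeta)=0,\qquad
\prod_\zeta(1-r\zeta)^{q(\zeta)}=1
\quad\text{in }\overline\Q^{\times}\otimes\Q .
\end{equation}
Put $\varrho=\min(r,1/r)$. For any finitely supported $q:U\to\Q$ and
$|z|=1$, define $\widehat q(j)=\sum_\zeta q(\zeta)\zeta^j$ and
\[
h_q(z)=\sum_\zeta q(\zeta)\log|1-\varrho\zeta z|
=-\sum_{j\ne0}\frac{\varrho^{|j|}}{2|j|}\,\widehat q(j)z^j .
\]

\begin{lemma}[Counting zeros]\label{lem:zeros}
If $q\ne0$ is supported on $s$ points, then $h_q$ takes each value at most
$2s$ times on the unit circle.
\end{lemma}

\begin{proof}
The sequence $\widehat q$ is periodic and nonzero, so $h_q$ is not constant.
Multiplying $\frac{d}{d\theta}h_q(e^{i\theta})$ by the product of the
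factors $|1-\varrho\zeta e^{i\theta}|^2$ over the support gives a nonzero
trigonometric polynomial of degree at most $s$. It has at most $2s$ zeros.
Apply Rolle's theorem on the circle.
\end{proof}

\begin{proposition}[Independence of shifted radicals]\label{prop:odd}
Every relation is zero.
\end{proposition}

\begin{proof}
Let $m$ be the least positive integer with $b=r^m\in\Q$. It is odd. Suppose
that a nonzero relation $q$ exists, and choose such an $r$ with $m$ minimal.

\emph{Step 1: symmetries.}
In Lemma~\ref{lem:kummer} we have $e=m$. So each automorphism $\sigma$ of
$K$ extends by $r\mapsto\omega r$, for any $\omega\in\mu_m$. The space of
relations is therefore stable under the permutations
$\zeta\mapsto\omega\sigma(\zeta)$. Call the order of $\zeta^m$ the
\emph{level} of $\zeta$. These permutations preserve levels and act
transitively on the $m\varphi(k)$ points of level $k$.

Let $\ell\mid m$ be prime. Adding the translates of a relation $q$ by
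$\mu_\ell$ shows that $\zeta'\mapsto\sum_{\zeta^\ell=\zeta'}q(\zeta)$ is a
relation for $r^\ell$. By minimality it is zero. Thus
\begin{equation}\label{eq:coset}
\text{every relation has sum zero on each coset of $\mu_\ell$, for each
prime $\ell\mid m$.}
\end{equation}

For $|z|=1$ we have $|1-rz|=r|1-z/r|$. Since $\sum q=0$, taking absolute
values in the translates of \eqref{eq:oddrel} shows that $h_q$ vanishes on
$\mu_m$, for every relation $q$. Equivalently,
\begin{equation}\label{eq:fourier}
\sum_{\substack{j\equiv c\ (\mathrm{mod}\ m)\\ j\ne0}}
\frac{\varrho^{|j|}}{|j|}\,\widehat q(j)=0\qquad\text{for every }c\in\Z .
\end{equation}
If $q$ were supported in level $1$, then $\widehat q$ would have period $m$,
and \eqref{eq:fourier} would give $q=0$.

Among the levels that meet the support of $q$, consider those with the
largest value $F$ of $\varphi$, and let $n$ be the smallest of them. Then
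$n\ge3$. Let $S$ be the sum of $\varphi(k)$ over all levels $k$ meeting the
support. Write $\max(b,1/b)=u/v$ in lowest terms, and let
$L=\prod\ell^{w_\ell}$ be as in (Z2). Every prime $\ell\mid L$ satisfies
$\ell\equiv1\pmod{2n}$. In particular $\ell-1>F$, so $\ell$ divides no level
meeting the support.

\emph{Step 2: $L$ divides $m$.}
Fix a prime $\ell\mid L$, let $\ell^t$ be the exact power of $\ell$ in $m$,
and suppose $w=w_\ell>t$. Embed $\overline\Q$ in $\overline\Q_\ell$, with
$\val(\ell)=1$. Since $\val(b^n-1)=w$, the number $b^n$ has an $mn$-th root
$x\in\Z_\ell$ with $\val(1-x)=w-t\ge1$. Write $x=r\zeta_0$, so that
$\zeta_0^{mn}=1$. As $\zeta_0^m\equiv b^{-1}$, the level of $\zeta_0$ is
$n$.

For $\xi\in U\setminus\{1\}$ we have $\val(1-\xi)\le1/(\ell-1)<1$, so
$\val(1-x\xi)=\val(1-\xi)$. This depends only on the order of $\xi$, and is
zero unless that order is a power of $\ell$. If it is a power of $\ell$ and
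$q(\zeta_0\xi)\neq0$, then $\xi\in\mu_{\ell^t}$, since otherwise $\ell$
would divide the level of $\zeta_0\xi$.

Now take valuations in \eqref{eq:oddrel}. If $t=0$ we get $wq(\zeta_0)=0$.
If $t\ge1$, the order of $\xi$ is constant on each nontrivial coset of
$\mu_\ell$ in $\mu_{\ell^t}$, so \eqref{eq:coset} leaves
\[
\Bigl(w-t-\frac1{\ell-1}\Bigr)q(\zeta_0)=0 .
\]
In both cases $q(\zeta_0)=0$. The same holds for every transform of $q$
under Step~1. By transitivity $q$ vanishes on level $n$, a contradiction.
Hence $L\mid m$.

\emph{Step 3: shrinking the support.}
Let $\ell\mid L$ and $t=t_\ell$ be as above. Each point of the support
factors as $\xi\zeta'$, with $\xi\in\mu_{\ell^t}$ and $\zeta'$ of order
prime to $\ell$. After translating by an element of $\mu_{\ell^t}$, some
point of the support has $\xi=1$. Average over the substitutions
$\xi\zeta'\mapsto\xi^k\zeta'$ with $k\in(\Z/\ell^t)^\times$, which come from
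automorphisms of $K$. The result is a nonzero relation that depends on $\xi$
only through its order. By \eqref{eq:coset} it has the form
\begin{equation}\label{eq:averaged}
q'(\zeta')\Bigl(\mathbf 1_{\{1\}}(\xi)-\frac1\ell\mathbf 1_{\mu_\ell}(\xi)
\Bigr),\qquad q'\ne0 .
\end{equation}
Subtracting its translate by a generator of $\mu_\ell$ gives a nonzero
relation in which only two values of $\xi$ occur. No new level and no new
value of $\zeta'$ has appeared.

Do this for each $\ell\mid L$ in turn. The levels meeting the original
support contain $mS$ points and are stable under $\mu_m$. So the final
relation is supported on at most $mS\prod_{\ell\mid L}2\ell^{-t_\ell}$
points. Its function $h$ vanishes at $m$ points. By Lemma~\ref{lem:zeros}
and Step~2,
\begin{equation}\label{eq:key}
\prod_{\ell\mid L}\frac{\ell^{w_\ell}}2\le2S .
\end{equation}

\emph{Step 4: inequality \eqref{eq:key} forces $n=3$ and $L=7$.}
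The identity $|u-v\zeta|^2=(u-v)^2+uv|1-\zeta|^2$ and the M\"obius product
give
\[
\Phi_n(u,v)\ge\Phi_n(2,1)\ge2^F\prod_{j\text{ odd}}(1-2^{-j})\ge2^F/3 .
\]
Since $p_0\le F+1$, (Z2) yields $L\ge2^F/(3(F+1))$.

Suppose $F\ge18$. Every prime $\ell\mid L$ exceeds $32$, so the left side of
\eqref{eq:key} is at least $L^{4/5}$. For odd $k$ we have
$\varphi(k)\ge2(k/3)^{5/6}$, because $\ell-1\ge\ell^{5/6}$ for all primes
$\ell\ge5$. So all levels meeting the support are odd numbers at most
$3(F/2)^{6/5}$, and \eqref{eq:key} implies
\[
\Bigl(\frac{2^F}{3(F+1)}\Bigr)^{4/5}\le F\bigl(3(F/2)^{6/5}+1\bigr).
\]
At $F=18$ the left side exceeds $850$ and the right side is below $775$.
When the even number $F$ increases by $2$, the left side more than doubles
and the right side does not. This is a contradiction.

The odd $n\ge3$ with $F\le16$ are listed below. The bounds for $S$ follow
from the choice of $n$.
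\[
\begin{array}{c|ccccccccc}
n&3&5&7&9&15&11&13&21&17\\ \hline
F&2&4&6&6&8&10&12&12&16\\
S\le&3&7&19&13&27&37&61&49&77\\
L\ge&7&31&127&73&151&2047&8191&337&131071
\end{array}
\]
For $n=3$ the last row holds because $L>1$. For $n=21$ it is
$\Phi_{21}(2,1)/7$. The other entries equal $\Phi_n(2,1)$, so only the
second case of (Z2) needs attention. That case is impossible for $n=15$, as
no residue modulo $5$ has order $3$. For a prime power $n\ge5$ it requires
$p_0\mid u-v$. Then $L\ge p_0^{F-1}$, which exceeds the entry.

If $L$ is composite, \eqref{eq:key} gives $(2n+1)^2\le8S$, which fails in
every column. If $L$ is prime, it gives $L\le4S$, which leaves only $n=3$
and $L=7$.

\emph{Step 5: the remaining case.}
Now $q$ is supported in $\mu_{3m}$ and $7\mid m$. Also
$u^2+uv+v^2\in\{7,21\}$, so $u/v\in\{2,4\}$ and $\varrho^m\le1/2$.

If $m=7$, consider the relation \eqref{eq:averaged}, in which $q'$ is
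supported in $\mu_3$. Its function $h$ equals
$h_{q'}(z)-\frac17\sum_{\xi\in\mu_7}h_{q'}(\xi z)$ and vanishes on $\mu_7$.
So $h_{q'}$ takes one value seven times, contrary to Lemma~\ref{lem:zeros}.

If $m\ge21$, choose $j$ with $|\widehat q(j)|$ maximal. By \eqref{eq:coset},
$j$ is prime to $m$, so $c=\gcd(j,3m)\in\{1,3\}$. After applying an
automorphism of $K$ we may assume $j=c$. Dividing \eqref{eq:fourier} by
$\varrho^c\,\widehat q(c)$ gives
\[
\frac13\le\frac1c
\le\sum_{k\ge1}\Bigl(\frac{\varrho^{km}}{km+c}
+\frac{\varrho^{km-2c}}{km-c}\Bigr)
\le\frac1{18}\sum_{k\ge1}\bigl(2^{-k}+2^{1-k}\bigr)=\frac16 .
\]
This contradiction completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rational}]
The case $\Omega=-1$ was settled in Appendix~\ref{app:prelim}. Let $d$ be
odd and $\Omega\ne-1$. Then $\lambda_j=1-r\zeta_j$ with
$\zeta_j=-e^{i\theta_j}\in\mu_d$, and the $2M$ points $\zeta_j^{\pm1}$ are
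distinct. If $\sum q_j\phi_j\in\pi\Q$ with rational $q_j$, then
$q(\zeta_j^{\pm1})=\pm q_j$ defines a relation for $r$. By
Proposition~\ref{prop:odd}, all $q_j$ vanish. This proves (ii). Part (i)
follows from (ii) and Propositions~\ref{prop:even} and~\ref{prop:examples}.
The final assertion follows from \citep[Theorem~4.1]{Puig2026}, since
$\rho_j^2-1=r(r+2\cos\theta_j)$.
\end{proof}

\end{document}
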